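# TWO GAUSSIANS ARE ENOUGH AND ONE IS NOT: RATES OF MIXTURE MODEL-BASED RANDOM SEARCH UNDER MATÉRN PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how the number of components affects the convergence rate of Gaussian mixture model-based random search. The objective is a sample path of a known Matérn process of any smoothness $\nu>0$ on a convex body in $\mathbb R^d$, observed with Gaussian noise. The search samples from a near-optimal Kullback-Leibler projection of the density proportional to the posterior probability of improvement. We first show that with two or more isotropic components, the error in the optimal value after $n$ simulations is almost surely at most $n^{-1/2+o(1)}$. No algorithm has a better exponent. We then consider a single Gaussian, possibly with a full covariance matrix. If the maximizer is interior, the error is $n^{-\nu/(2\nu+d)+o(1)}$ in probability, which is the rate of uniform sampling. Thus a second component removes the dimension from the exponent, and further components do not improve it.

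## 1 INTRODUCTION

Model-based random search is a standard tool for continuous optimization via simulation (COvS). Each iteration describes the promising solutions by a reference distribution. Since that distribution is hard to sample, it is often replaced by its Kullback-Leibler (KL) projection onto a simple family. The cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu et al. 2007) typically use a single Gaussian. The Gaussian process-based search (GPS) of Sun et al. (2014) instead samples in proportion to the probability of improvement. This balances exploitation and exploration, but makes sampling expensive.

Sun et al. (2018) combined the two ideas. Their Gaussian mixture model-based random search (GMRS) projects the GPS distribution onto a Gaussian mixture model (GMM) with isotropic components. They expected the projection to retain the balance achieved by GPS, and they argued that a mixture suits multimodal objectives better than one Gaussian does. Their theory gives global convergence, which uniform sampling also enjoys. It leaves open whether the balance survives the projection, and whether a mixture is needed.

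The rate results known to us do not address these questions. Wang et al. (2025) analyzed Gaussian process-based random search with sampling densities bounded below. For continuously differentiable sample paths they obtained the rate $n^{-1/(d+2)}$, up to logarithms. Chia and Glynn (2013) derived rates for nonadaptive search, and Guilmeau et al. (2024) proved one-step improvement guarantees for mixture-based search. In Bayesian optimization, cumulative regret $\tilde O(\sqrt n)$ was obtained by Scarlett (2018) in one dimension, by Iwazaki (2025) for sufficiently smooth priors, and by Takeno and Iwazaki (2026) for Matérn priors with $\nu>2$. Those algorithms involve no projection.

In this paper we answer both questions for a correctly specified Matérn prior with Gaussian noise, for every smoothness and dimension.

- With any number $K\ge2$ of isotropic components, the search estimates the optimal value at the best possible rate $n^{-1/2+o(1)}$. Its optimality gap obeys the same upper bound.
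- With one Gaussian and an interior maximizer, the error in the optimal value has exactly the exponent $\nu/(2\nu+d)$ of uniform sampling. No other estimator based on the same observations has a better exponent.

The cause is not multimodality, since the second statement also covers concave sample paths. The GPS distribution consists of a narrow core and a small amount of distant mass. The distant mass inflates the covariance of a single fitted Gaussian. That Gaussian stops visiting the distant region as soon as it begins to contract, so the distant mass persists and the contraction halts. A second component can cover the distant mass and leave the first free to contract.

Our algorithm is an idealized GMRS. It uses the exact posterior and one observation per point, as in Wang et al. (2025), and it has no variance floors. The projection at iteration $t$ may miss the minimal KL divergence by $o(\log t)$, an amount that may tend to infinity. We do not prove that a particular expectation-maximization (EM) routine meets this tolerance.

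We state the algorithm and the theorems in §2 and study the GPS distribution in §3. Mixtures are treated in §4 and the single Gaussian in §5. Conclusions follow in §6.

## 2 PROJECTED GPS ALGORITHM FOR COVS PROBLEMS

We consider the problem
$$h^*=\max_{x\in\Theta}h(x),\qquad h(x)=\mathrm E[H(x)],\tag{1}$$
where only the simulation output $H(x)$ can be observed.

**Assumption 1** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The function $h$ is a sample path of a centered stationary Gaussian process on $\mathbb R^d$ with spectral density proportional to $(\ell^{-2}+|\xi|^2)^{-\nu-d/2}$, where $\ell,\nu>0$.

**Assumption 2** The simulation errors are i.i.d. centered normal variables with positive variance, independent of $h$ and of the randomization of the search. The prior and the noise variance are known.

By rescaling, we take $\ell$ and the noise variance to be one.

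### 2.1 Algorithm Description

Let $\mathscr F_t$ be the history after $t$ observations at $x_1,\dots,x_t$, including any randomness used in fitting the next sampling distribution. Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance of $h$. Let $\hat x_t^*$ maximize $\mu_t$ over $\Theta$, and put $\hat h_t^*=\mu_t(\hat x_t^*)$. With $\bar\Phi$ the standard normal tail, the GPS density $f_t$ on $\Theta$ is defined by
$$z_t=\frac{\hat h_t^*-\mu_t}{\sigma_t},\qquad w_t(x)=P\{h(x)>\hat h_t^*\mid\mathscr F_t\}=\bar\Phi(z_t(x)),\qquad Z_t=\int_\Theta w_t,\qquad f_t=\frac{w_t}{Z_t}.\tag{2}$$
Write $D(f\|g)=\int f\log(f/g)$. Let $\mathscr G_K$ be the family of mixtures $\sum_{j=1}^K\pi_j\mathcal N(m_j,s_j^2\mathbf I)$, with zero weights allowed.

**Projected GPS Algorithm**

**Step 0.** Fix deterministic tolerances $\eta_t=o(\log t)$ and set $t=0$.

**Step 1.** In the chosen family $\mathscr G$ of densities on $\mathbb R^d$, find an $\mathscr F_t$-measurable $g_t$ with
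$$D(f_t\|g_t)\le\inf_{g\in\mathscr G}D(f_t\|g)+\eta_t.\tag{3}$$

**Step 2.** Draw $x_{t+1}$ from $g_t$ conditioned on $\Theta$, and simulate once at $x_{t+1}$.

**Step 3.** Update the posterior, increase $t$ by one, and go to Step 1.

### 2.2 Rates of Convergence

The maximizer $x^*$ of (1) is almost surely (a.s.) unique, because $h$ is a continuous Gaussian process with nondegenerate increments (Kim and Pollard 1990, Lemma 2.6). Let $\Omega_0$ be the event that $x^*$ is interior. It has positive probability, since the prior has full support in $C(\Theta)$. Put
$$b=\frac{\nu}{2\nu+d}.$$

**Theorem 1** Suppose that Assumptions 1 and 2 hold, and let $\varepsilon>0$.

(i) Let iteration $t$ use $\mathscr G=\mathscr G_{K_t}$, where $K_t\ge2$ may depend on the history. Then a.s., for all large $n$,
$$|\hat h_n^*-h^*|+\big(h^*-h(\hat x_n^*)\big)\le n^{-1/2+\varepsilon}.$$

(ii) Under any sampling rule, any $\mathscr F_n$-measurable estimators $\tilde h_n$ satisfy $P\{|\tilde h_n-h^*|\le n^{-1/2-\varepsilon}\}\to0$.

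**Theorem 2** Suppose that Assumptions 1 and 2 hold, and let $\varepsilon>0$. Let $\mathscr G$ be the family of single Gaussians with scalar, with diagonal, or with unrestricted covariance matrices.

(i) A.s. on $\Omega_0$, for all large $n$, $\ |\hat h_n^*-h^*|+\big(h^*-h(\hat x_n^*)\big)\le n^{-b+\varepsilon}$.

(ii) Any $\mathscr F_n$-measurable estimators $\tilde h_n$ satisfy $P\{|\tilde h_n-h^*|\le n^{-b-\varepsilon}\mid\Omega_0\}\to0$.

(iii) If $\nu>1$, any $\mathscr F_n$-measurable solutions $\tilde x_n\in\Theta$ satisfy $P\{h^*-h(\tilde x_n)\le n^{-b'-\varepsilon}\mid\Omega_0\}\to0$, where $b'=\max(\nu,2\nu-2)/(2\nu+d)$.

Remark 1 below shows that $b$ is also the exponent of uniform sampling. Part (iii) separates the two searches in optimality gap whenever $1<\nu<2+d/2$. For example, take $\nu=3/2$ and $d=20$. On $\Omega_0$, both errors have exponent $3/46$ with one Gaussian and exponent at least $1/2$ with two.

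## 3 PROPERTIES OF THE GPS DISTRIBUTION

The results of this section hold under any sampling rule.

We write $|S|$ for Lebesgue measure, $f(S)=\int_Sf$, and $B(x,r)$ for a closed ball. Positive constants $c,C$ may depend on the model, on fixed parameters and, in almost sure statements, on the realization. By convexity, $\Theta\cap B(x,r)$ contains a ball of radius $cr$ when $x\in\Theta$ and $r$ is bounded.

The parameter $N$ runs through the powers of two. The relation $X\lesssim Y$ means that a.s., for every $\varepsilon>0$, we have $X\le N^\varepsilon Y$ for all large $N$, uniformly in the other variables. Where no $N$ appears, the time index takes its place. We combine the two uses only when each parameter is bounded by a fixed power of the other. A quantity is *negligible* if it decays faster than every power. Finally, put
$$\alpha=\min(\nu,2),\qquad \Delta=h^*-h,\qquad e_t=h^*-\hat h_t^*,\qquad V(e)=|\{x\in\Theta:\Delta(x)<e\}|.$$

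### 3.1 Posterior Estimates

We use two standard facts about Matérn processes (see, e.g., van der Vaart and van Zanten 2011).

First, for noninteger $\beta<\nu$, the $C^\beta$ norm of $h$ on any ball is square integrable. Doob's inequality then gives $\sup_t\|\mu_t\|_{C^\beta}<\infty$ a.s. Also, if $T_xh$ is the Taylor polynomial of degree $\lfloor\beta\rfloor$ at $x$, then
$$\mathrm{Var}\big(h(y)-T_xh(y)\mid\mathscr F_t\big)\le C|y-x|^{2\beta},\qquad t\ge0.\tag{4}$$
In particular, $\mu_t$ and $\sigma_t$ are Hölder continuous of order $\beta_0=\min(\nu,1)/2$, uniformly in $t$.

Second, the reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. For a fixed Schwartz function $\psi$ and bounded $r$, scaling gives $\|\psi(\cdot/r)\|_{\mathcal H}\le Cr^{-\nu}$. The posterior covariance is the reproducing kernel for the norm $\|\varphi\|_t^2=\|\varphi\|_{\mathcal H}^2+\sum_{i\le t}\varphi(x_i)^2$. Hence
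$$\sigma_t(x)=\max\{\varphi(x):\|\varphi\|_t\le1\},\tag{5}$$
and the same formula holds for other bounded linear functionals.

Suppose that exactly $m$ of $x_1,\dots,x_t$ lie in $B(x,r)$, where $r\le1$. A bump function in (5), and prediction by the average of these $m$ observations, give respectively
$$(Cr^{-2\nu}+m)^{-1/2}\le\sigma_t(x)\le Cr^{\beta_0}+m^{-1/2}.\tag{6}$$
Thus $\sigma_t\ge ct^{-1/2}$ everywhere.

A.s., for all large $t$, all $\tau\le t$ and all $x\in\Theta$,
$$|h(x)-\mu_t(x)|\le\sigma_t(x)\log t,\qquad|\mu_t(x)-\mu_\tau(x)|^2\le C\big(\sigma_\tau^2(x)-\sigma_t^2(x)+t^{-2}\big)\log t.\tag{7}$$
For fixed $x$, the first inequality is a normal tail bound. For the second, the increment $\mu_{i+1}(x)-\mu_i(x)$ is centered normal with variance $\sigma_i^2(x)-\sigma_{i+1}^2(x)$, given $\mathscr F_i$ and $x_{i+1}$. The exponential martingale therefore gives $P\{|\mu_t-\mu_\tau|>a,\ \sigma_\tau^2-\sigma_t^2\le v\}\le2e^{-a^2/2v}$ at $x$. Take a union over $\tau$, over dyadic $v\ge t^{-2}$ and over a grid of polynomial size. The Borel-Cantelli lemma and Hölder continuity yield (7).

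Hölder continuity also gives $w_t\ge\bar\Phi(1)$ on a polynomially small neighborhood of $\hat x_t^*$. Hence $f_t\le1/Z_t\le t^{O(1)}$. Call $x$ *active* at time $t$ if $z_t(x)\le\log t$. The inactive points have negligible $f_t$-mass, and by (7),
$$|\Delta(x)-e_t|\le2\sigma_t(x)\log t\quad\text{for active }x.\tag{8}$$

We also use the following *counting principle*. For each $N$, take polynomially many sequences of sets $S_t$, each set determined by $h$ and $\mathscr F_t$. Then a.s., for all large $N$ and all $T$, each of the sums
$$\sum_{t<T}1\{x_{t+1}\in S_t\},\qquad\sum_{t<T}P\{x_{t+1}\in S_t\mid h,\mathscr F_t\}$$
is at most twice the other plus $\log^2N$. To see this, call the sums $U$ and $\bar U$, and apply the maximal inequality to the supermartingales $\exp\{\pm U-(e^{\pm1}-1)\bar U\}$. Conditioning on $h$ does not change the law of $x_{t+1}$ given $\mathscr F_t$.

### 3.2 Near-Optimal Sets

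The next lemma says that $h$ falls away from its maximum at the natural rate and has no plateau. Quadratic growth is known for $\nu>2$ (see Iwazaki 2025), and Ota (2026) bounds the near-optimal sets of general Gaussian processes. We give a direct argument that yields both properties.

**Lemma 1** A.s., for each $\varepsilon>0$ there is a $C$ such that, for all $x\in\Theta$, $e>0$ and $0<\theta\le1/2$,
$$|x-x^*|^{\alpha+\varepsilon}\le C\Delta(x),\tag{9}$$
$$|\{x\in\Theta:|\Delta(x)-e|\le\theta e\}|\le C\theta^{1/8}e^{-\varepsilon}V(e).\tag{10}$$

*Proof:* Let $r_0=\operatorname{diam}\Theta$ and $r=2^{-i}r_0$ with $i\ge0$. Let $y$ range over a maximal $r$-separated subset of $\Theta$. Put $\bar r=r$ if $\nu\le2$, and $\bar r=r_0$ otherwise. Let $\psi$ be the positive multiple of $\exp(-|x-y|^2/\bar r^2)$ with unit $\mathcal H$-norm. The multiplier is at least $c\bar r^\nu$, so
$$\psi(y+ra)-\psi(y+ra')\ge cr^\alpha(|a'|^2-|a|^2),\qquad|a|\le|a'|\le4.\tag{11}$$
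Write $h=\zeta\psi+h^\perp$, with $\zeta$ standard normal and independent of $h^\perp$. Put
$$G_y=\max_{\Theta\cap B(y,r)}h-\sup_{\Theta\setminus B(y,2r)}h,\qquad E_y=\{G_y\ge0\},$$
where $\sup\emptyset=-\infty$. When finite, $G_y$ increases in $\zeta$ at rate at least $cr^\alpha$. Thus $E_y=\{\zeta\ge\zeta_0\}$, with $\zeta_0$ determined by $h^\perp$. The event $E_y$ holds if $x^*\in B(y,r)$, and it implies $x^*\in B(y,2r)$. Hence $\sum_yP(E_y)\le C$.

On $[\zeta_0,\infty)$ the normal density is at most $C(i+1)(\bar\Phi(\zeta_0)+r^d)$. This follows from Mills' ratio if $\zeta_0\le\sqrt{2d(i+1)}$, and directly otherwise. Therefore, for any intervals $J_y$ of length $l$ determined by the respective $h^\perp$,
$$\sum_yP\big(E_y\cap\{\zeta\in J_y\}\big)\le C(i+1)\min(l,1).\tag{12}$$

By (12), the probability that $0\le G_y\le r^{\alpha+\varepsilon}$ for some $y$ is at most $C(i+1)r^\varepsilon$. This is summable in $i$. So for all small $r$ we have $\Delta>r^{\alpha+\varepsilon}$ outside $B(x^*,3r)$, which proves (9).

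Next, let $Y_y$ be the measure of the pairs $(a,a')\in B(0,4)^2$ with $|h(y+ra)-h(y+ra')|\le\theta r^\alpha$. By (11) and (12),
$$\sum_y\mathrm E[Y_y1_{E_y}]\le C(i+1)\iint\Big(\frac{\theta}{\big||a|^2-|a'|^2\big|}\Big)^{1/3}da\,da'\le C(i+1)\theta^{1/3}.$$
So the probability that some $Y_y1_{E_y}$ exceeds $r^{-\varepsilon}\theta^{1/4}$ is summable over dyadic $r$ and $\theta$. Any two points of a level band form such a pair, up to a factor of two in $\theta$. Taking square roots, we obtain a.s.
$$\sup_v|\{x\in B(x^*,r):|h(x)-v|\le\theta r^\alpha\}|\le Cr^{d-\varepsilon}\theta^{1/8}\quad\text{for all }r\le r_0,\ \theta>0.$$
Let $S$ be the set in (10). We may assume $e\le2\max\Delta$. By (9) and the last display,
$$|S|\le C\theta^{1/8}e^{(d-\varepsilon)/(\alpha+\varepsilon)}.$$
This proves (10) when $e$ is bounded away from zero. If $\nu\le1$ or $\nabla h(x^*)=0$, then $\Delta(x)\le C|x-x^*|^\beta$ for every $\beta<\alpha$. So $V(e)\ge ce^{d/\beta}$, and (10) follows for all $e$, since $\varepsilon$ is arbitrary.

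It remains to treat small $e$ when $\nu>1$ and $\nabla h(x^*)\ne0$. Choose $v$ such that $x^*+v$ is interior. Optimality of $x^*$ gives $\nabla\Delta\cdot v\in[c,C]$ near $x^*$. By convexity, $x+sv\in\Theta$ for $0\le s\le1$ and all $x\in\Theta$ near $x^*$. Hence at least $c/\theta$ translates of $S$, by multiples of $C\theta ev$, are disjoint and lie in $\{\Delta<2e\}$. This gives $|S|\le C\theta V(2e)$. For $1<\beta<\alpha$ and $0\le s\le1$, Taylor's formula gives
$$\Delta(x^*+s(x-x^*))\le s\Delta(x)+Cs|x-x^*|^\beta.$$
By (9), with $\beta$ close to $\alpha$, the choice $s=ce^\varepsilon$ maps $\{\Delta<2e\}$ into $\{\Delta<e\}$. So $V(2e)\le Ce^{-d\varepsilon}V(e)$, and (10) follows. □

### 3.3 Informative and Resolved Points

For $N^{-1}\le u\le1\le L\le N$ and $v>0$, define the sets of *informative* and *resolved* points by
$$I_t(u,L)=\{x\in\Theta:\sigma_t(x)\ge\max(u,|x-x^*|^\nu/L)\},\qquad R_t(v)=\{x\in\Theta:\sigma_t(x)\le v,\ \Delta(x)\le v\}.$$
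The set $R_t(v)$ increases with $t$. We abbreviate $I_t=I_t(u,L)$ and $I_t'=I_t(c_0u,2^\nu L/c_0)$, where $c_0=(8d)^{-\nu}/2$. Part (i) below is a local form of the information-gain argument of Srinivas et al. (2010), in the spirit of Janz et al. (2020) and Iwazaki (2025).

**Lemma 2** (i) The number of times $t$ with $x_{t+1}\in I_t'$ is $\lesssim L^{d/\nu}u^{-2}$.

(ii) If $x\in I_t$, and $Q\subset\Theta\cap B(x,\sigma_t(x)^{1/\nu})$ is convex and contains $x$, then $|Q\cap I_t'|\gtrsim|Q|$.

*Proof:* (i) Group these times by the dyadic $s\ge c_0u/2$ with $s\le\sigma_t(x_{t+1})<2s$. The points of one group lie within $C(Ls)^{1/\nu}$ of $x^*$. Cover that region by cells of diameter $\rho=c's^{1/\beta}$, where $\beta<\nu$.

Suppose that a cell contains $m$ of the points, with prior covariance matrix $\Gamma$. Discarding observations increases posterior variances, so the chain rule for determinants gives $\log\det(\mathbf I+\Gamma)\ge m\log(1+s^2)$. Split $h$ on the cell into a Taylor polynomial and its remainder. Then $\Gamma\preceq2\Gamma_1+2\Gamma_2$, where $\Gamma_1$ has bounded rank and trace at most $Cm$, and $\operatorname{tr}\Gamma_2\le Cm\rho^{2\beta}$ by (4). Therefore
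$$cms^2\le C\log(1+Cm)+Cm\rho^{2\beta}.$$
For small $c'$ this gives $m\lesssim s^{-2}$. There are at most $CL^{d/\nu}s^{d/\nu-d/\beta}$ cells. Sum over $s$ and let $\beta\uparrow\nu$.

(ii) Shrink $Q$ about $x$ by the factor $c'\sigma_t(x)^{1/\beta-1/\nu}$ to obtain $Q'$. The function $p(y)=\mathrm{Var}(T_xh(y)\mid\mathscr F_t)$ is a polynomial of degree less than $2\nu$, and $p(x)=\sigma_t^2(x)$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_{Q'}|p|\le(4d|Q'|/|E|)^{\deg p}\sup_E|p|$$
for each measurable subset $E$ of a convex body $Q'$. Hence $\sqrt p\ge2c_0\sigma_t(x)$ on at least half of $Q'$. At these points (4) gives $\sigma_t(y)\ge c_0\sigma_t(x)$, provided $c'$ is small. Also $|y-x^*|\le2(L\sigma_t(x))^{1/\nu}$, so $y\in I_t'$. Let $\beta\uparrow\nu$. □

Call a time $t$ *regular* if $V(e_t)\le Z_t\log^3N$. The next lemma expresses the balance of exploitation and exploration in $f_t$.

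**Lemma 3** (i) For each $N$, let $a_t\ge0$ be $\mathscr F_t$-measurable weights with $\sum_ta_t\le2N$. A.s., for all large $N$, the irregular times have total weight at most $N/\log N$.

(ii) Fix $0<\kappa<\gamma<1/8$, and let $u=N^{-1/2+\gamma}$ and $L=N^{2\kappa}$. A.s., uniformly over regular times $\sqrt N\le t\le N^{O(1)}$,
$$f_t\big(I_t\cup R_t(N^{-1/2+2\gamma})\big)\to1.$$

*Proof:* (i) Since $V(e_t)=|\{h>\hat h_t^*\}|$, we have $\mathrm E[V(e_t)\mid\mathscr F_t]=Z_t$. So $t$ is irregular with conditional probability at most $\log^{-3}N$. By Markov's inequality, the claim fails with probability at most $2\log^{-2}N$. This is summable over powers of two.

(ii) Let $x$ be active with $\sigma_t(x)<N^{-\kappa}\Delta(x)$. By (8), $e_t\ge\Delta(x)/2\ge ct^{-1/2}$ and $|\Delta(x)-e_t|\le4N^{-\kappa}e_t\log t$. By (10) and regularity, such points have $f_t$-mass $\lesssim N^{-\kappa/8}$. Every other active point has $\Delta(x)\le N^\kappa\sigma_t(x)$. If $\sigma_t(x)<u$, it lies in $R_t(N^{-1/2+2\gamma})$. Otherwise (9) gives $|x-x^*|^\nu\lesssim N^\kappa\sigma_t(x)$, so it lies in $I_t$. □

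The last two lemmas convert bounds on the posterior variance into bounds on the error.

**Lemma 4** Let $p>0$. Suppose that on an event $\Omega'\in\mathscr F_\infty$, for each $\varepsilon>0$, the set $R_t(t^{-p+\varepsilon})$ is nonempty for all large $t$. Then $|e_t|+\Delta(\hat x_t^*)\lesssim t^{-p}$ on $\Omega'$.

*Proof:* By (7), $e_t\le\Delta(x)+\sigma_t(x)\log t$ for every $x$. So $e_t\lesssim t^{-p}$ on $\Omega'$.

Let $\Lambda_m$ be the event that $e_t>t^{-p+\varepsilon}$ for some $t\ge m$. If $t\ge m$ and $\sigma_t(\hat x_t^*)>t^{-p+\varepsilon}$, then $P(\Lambda_m\mid\mathscr F_t)\ge\bar\Phi(1)$, because $e_t\ge h(\hat x_t^*)-\mu_t(\hat x_t^*)$. If this happens infinitely often, martingale convergence gives $P(\bigcap_m\Lambda_m\mid\mathscr F_\infty)\ge\bar\Phi(1)$. But this conditional probability vanishes on $\Omega'$. Hence $\sigma_t(\hat x_t^*)\lesssim t^{-p}$ on $\Omega'$. Now apply (8) at the active point $\hat x_t^*$, and use $\Delta\ge0$. □

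**Lemma 5** For $\varepsilon>0$ and $\mathscr F_n$-measurable $\tilde h_n$, we have $P\{|\tilde h_n-h^*|\le n^{-\varepsilon}\min_\Theta\sigma_n\}\to0$.

*Proof:* Consider $m$ jointly normal variables with arbitrary means and standard deviations at least $\underline\sigma$. By Nazarov's inequality (Chernozhukov et al. 2017), their maximum lies in a given interval of length $l$ with probability at most $l(\sqrt{2\log m}+2)/\underline\sigma$. Choose a grid of polynomial size on which the maximum of $h$ is eventually within $n^{-1-\varepsilon}$ of $h^*$. Applying the inequality conditionally on $\mathscr F_n$ bounds the probability by $Cn^{-\varepsilon}\sqrt{\log n}+o(1)$. □

**Remark 1** Suppose that the sampling densities are uniformly bounded. Then every ball of radius $n^{-1/(2\nu+d)}$ receives $\lesssim n^{2b}$ of the first $n$ points. By (6) and Lemma 5, the exponent for estimating $h^*$ is at most $b$. Uniform sampling attains it. Indeed, if $\sigma_N(x^*)\ge u=N^{-b+\varepsilon}$, then $x^*\in I_t(u,1)$ for all $t\le N$. Lemma 2 and the counting principle would give $Nu^{d/\nu}\lesssim u^{-2}$, which is false. So Lemma 4 applies with $p=b$.

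## 4 RANDOM SEARCH WITH GAUSSIAN MIXTURE MODELS

### 4.1 Structure of the Projected Mixture

A mixture with few components need not approximate $f_t$ well, and we do not show that it does. We show instead that a fixed fraction of the mass is assigned to components that are not much too wide. The lemma is deterministic, and it is the only place where $K\ge2$ is used.

**Lemma 6** For each $N$, let $f\le N^{O(1)}$ be a density on $\Theta$, let $y\in\Theta$ and $K\ge2$, and let $g=\sum_j\pi_j\phi_j\in\mathscr G_K$, with $\phi_j=\mathcal N(m_j,s_j^2\mathbf I)$. Suppose that $g$ minimizes $D(f\|\cdot)$ over $\mathscr G_K$ to within $\eta=o(\log N)$. Let $X\sim f$ and $P\{J=j\mid X\}=\pi_j\phi_j(X)/g(X)$. Then:

(i) $\mathrm E\big[|X-m_J|^2/s_J^2\big]=o(\log N)$.

(ii) If $P\{J\in U\}\ge q>0$, then $\sum_{j\in U}\pi_j\ge\exp\{-(\eta+\log2)/q\}$.

(iii) For each $\kappa>0$, $\ \liminf_NP\{s_J\le N^\kappa|X-y|\}>0$.

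*Proof:* Let $g'=\sum_j\pi_j'\phi_j'$ have $K$ isotropic components and total mass at most one. Near-optimality and the EM inequality (Dempster et al. 1977), which is Jensen's inequality given $X$, yield
$$\eta\ge\mathrm E\log\frac{g'(X)}{g(X)}\ge\mathrm E\log\frac{\pi_J'\phi_J'(X)}{\pi_J\phi_J(X)}.\tag{13}$$
Doubling every $s_j$ gives $\frac38\mathrm E[|X-m_J|^2/s_J^2]\le\eta+d\log2$, which is (i). Taking $\pi_j'=P\{J=j\}$ and $\phi_j'=\phi_j$ gives $D(\pi'\|\pi)\le\eta$. Grouping the indices into $U$ and its complement gives (ii).

For (iii), suppose that $G=\{|X-y|<N^{-\kappa}s_J\}$ has probability tending to one along a subsequence. We shrink all components but one, and use the remaining component to cover the exceptional mass.

Let $\tilde\phi_j$ be the isotropic Gaussian proportional to $\phi_j(x)\exp(-N^{2\kappa}|x-y|^2/2s_j^2)$. The normalizing constant is at most $N^{-d\kappa}$, so $\tilde\phi_J(X)\ge e^{-1/2}N^{d\kappa}\phi_J(X)$ on $G$. Let $\omega^2=\mathrm E|X-y|^2$ and $\phi_0=\mathcal N(y,\omega^2\mathbf I)$. For an index $i$ to be chosen, put
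$$g'=\tfrac12\phi_0+\tfrac12\sum_{j\ne i}\pi_j\tilde\phi_j,\qquad G'=G\cap\{J\ne i\},\qquad q(x)=P\{G'\mid X=x\}.$$
Then $2g'/g$ is at least both $e^{-1/2}N^{d\kappa}q$ and $\phi_0/g$. Average the logarithms of these two bounds with weights $q$ and $1-q$. Since $q\log q\ge-1$ and $\mathrm E|X-y|^2/\omega^2=1$, the first inequality in (13) gives
$$d\kappa\,P(G')\log N\le\eta+C+\mathrm E\big[Y1_{(G')^c}\big],\qquad Y=\log_+\big(\omega^dg(X)\big).\tag{14}$$
Moreover, $Y\le C\log N+g(X)/f(X)$. So $\mathrm E[Y1_F]=o(\log N)$ whenever $P(F)\to0$.

Suppose first that $\min_jP\{J=j\}\to0$ along a further subsequence. Let $i$ attain the minimum. Then $P(G')\to1$, which contradicts (14).

Otherwise $P\{J=j\}\ge c$ for all $j$. Let $i$ index the widest component. By (i) and $P(G)\to1$, for each $j$ there is a point within $s_j$ of $y$ and within $s_j\sqrt{\log N}$ of $m_j$. Thus $|m_j-y|\le2s_i\sqrt{\log N}$, and (i) gives $\omega\le3s_i\sqrt{\log N}$. With $q_i(x)=P\{J=i\mid X=x\}$, we have $g=\pi_i\phi_i/q_i\le s_i^{-d}/q_i$. Hence
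$$\mathrm E[Y1_{\{J=i\}}]\le d\log\big(3\sqrt{\log N}\big)+\mathrm E\big[q_i(X)\log(1/q_i(X))\big]=o(\log N).$$
So the right side of (14) is again $o(\log N)$. But $P(G')\ge c-o(1)$ because $K\ge2$, a contradiction. □

### 4.2 Convergence

*Proof of Theorem 1:* Part (ii) follows from Lemma 5 and $\sigma_n\ge cn^{-1/2}$.

For part (i), take $u$ and $L$ as in Lemma 3(ii), with $d\kappa(1+4/\nu)<2\gamma$. Suppose that $R_N(N^{-1/2+2\gamma})$ is empty for infinitely many $N$, and consider only these $N$. By Lemma 3, at least $N/4$ times $t\in[N/2,N)$ are regular, and $f_t(I_t)\to1$ uniformly over them.

Apply Lemma 6 to $f_t$ and $g_t$ with $y=x^*$. Its conclusions are uniform over these times, since we may select the worst time for each $N$. With probability at least some $q>0$, the pair $(x,j)=(X,J)$ satisfies
$$x\in I_t,\qquad s_j\le N^\kappa|x-x^*|,\qquad|x-m_j|^2/s_j^2=o(\log N).$$
Let $U$ be the set of $j$ for which such an $x$ exists. By Lemma 6(ii), $\sum_{j\in U}\pi_j\gtrsim1$.

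For $j\in U$, put $r=s_jN^{-\kappa}L^{-1/\nu}$. Then $r\le\min(s_j,\sigma_t(x)^{1/\nu})$, and $\phi_j\gtrsim s_j^{-d}$ on $Q=\Theta\cap B(x,r)$. Lemma 2(ii) gives $\phi_j(I_t')\gtrsim(r/s_j)^d$. Hence
$$P\{x_{t+1}\in I_t'\mid h,\mathscr F_t\}\ge g_t(I_t')\gtrsim N^{-d\kappa}L^{-d/\nu}.$$
The counting principle and Lemma 2(i) now give $N^{1-d\kappa}L^{-d/\nu}\lesssim L^{d/\nu}N^{1-2\gamma}$. This contradicts the choice of $\kappa$. So $R_N(N^{-1/2+2\gamma})$ is nonempty for all large $N$. Since $\gamma$ is arbitrary, Lemma 4 applies with $p=1/2$. □

## 5 RANDOM SEARCH WITH A SINGLE GAUSSIAN

### 5.1 Structure of the Projected Gaussian

Throughout this section $g_t=\mathcal N(m_t,\Sigma_t)$. Let $\lambda_t$ be the smallest eigenvalue of $\Sigma_t$, and put
$$|x|_t^2=x^T\Sigma_t^{-1}x,\qquad\omega_t^2=\int|x-x^*|^2f_t(x)\,dx,\qquad a_t(r)=\det(\mathbf I+\Sigma_t/r^2)^{-1/2}.$$
A Gaussian integral gives $\int g_t(x)e^{-|x-y|^2/2r^2}dx\le a_t(r)$ for all $y$. In particular, $g_t(B(y,2r))\le Ca_t(r)$.

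Compare $g_t$ in (3) with $\mathcal N(m_t,4\Sigma_t)$, and with the density proportional to $g_t(x)e^{-|x-x^*|^2/2\omega_t^2}$. Both belong to $\mathscr G$. The first comparison bounds $\int|x-m_t|_t^2f_t$, and the second gives $\log(1/a_t(\omega_t))\le\eta_t+1/2$. Thus
$$\int|x-m_t|_t^2f_t(x)\,dx=o(\log t),\qquad\|\Sigma_t\|\lesssim\omega_t^2\le C.\tag{15}$$
It follows that $|m_t-x^*|\lesssim\omega_t$, and that $a_t(r)\gtrsim r^d$ for $r\le1$.

**Lemma 7** (i) A.s., the points $x_t$ are dense in $\Theta$, and $\sigma_t\to0$ and $\mu_t\to h$ uniformly on $\Theta$.

(ii) With $A_0=2/\beta_0$, we have $\lambda_t\gtrsim v^{A_0}f_t\{x\text{ active}:\sigma_t(x)\ge v\}$ for $0<v\le1$.

(iii) On $\Omega_0$, we have $g_t(\Theta)\gtrsim1$ and $|x_{t+1}-x^*|\lesssim\omega_t$. Moreover, $f_t(I_t)\ge1/4$ implies $g_t(I_t')\gtrsim a_t(u^{1/\nu})$.

*Proof:* (i) Suppose that a rational ball in $\Theta$ is visited finitely often. On the concentric ball $B'$ of half the radius, (6) gives $\sigma_t\ge c$. Since $\mu_t$ is uniformly bounded, $f_t\ge c$ on $B'$. By (15), $|x-m_t|_t^2=o(\log t)$ on half of $B'$, and so $g_t(B')\gtrsim1$. This contradicts the conditional Borel-Cantelli lemma.

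Density and (6) give $\sigma_t(x)\to0$ for each $x$. Martingale convergence then gives $\mu_t(x)\to h(x)$. Equicontinuity makes both limits uniform. In particular, $e_t\to0$, $\hat x_t^*\to x^*$, and $\Omega_0\in\mathscr F_\infty$ up to a null set.

(ii) Let $S$ be the set in the statement, and let $r=(v/\log^3t)^{1/\beta_0}$. For $x\in S$ and $y\in\Theta\cap B(x,r)$, Hölder continuity gives $|z_t(y)-z_t(x)|\le C/\log^2t$. Hence $f_t(y)\ge f_t(x)/2$. Let $\mathbf e$ be a unit eigenvector for $\lambda_t$. Then
$$cr^{d+2}f_t(x)\le\int_{\Theta\cap B(x,r)}\langle\mathbf e,y-m_t\rangle^2f_t(y)\,dy.$$
Integrating over $x\in S$ and using (15) gives $r^2f_t(S)\le C\lambda_t\log t$.

(iii) Choose $r_1\le1$ with $B(x^*,2r_1)\subset\Theta$. Let $f_t(S)\ge1/4$ and $r\le1$. By (15), there is an $x\in S$ with $|x-m_t|_t^2=o(\log t)$. If $f_t(B(x^*,r_1))\ge7/8$, we also choose it in $B(x^*,r_1)$. The ellipsoid
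$$E=\{y:|y-x|_t^2+|y-x|^2/r^2\le1\}$$
has volume $c\,a_t(r)\sqrt{\det\Sigma_t}$, and $g_t\gtrsim1/\sqrt{\det\Sigma_t}$ on it.

We claim that $|E\cap\Theta|\gtrsim|E|$. If $x\in B(x^*,r_1)$, shrink $E$ about $x$ by the factor $r_1$. Otherwise, the active points outside $B(x^*,r_1)$ have mass at least $1/9$. They satisfy $\sigma_t\ge c/\log t$ by (8), so $\lambda_t\gtrsim1$ by (ii). Then $E$ lies between the balls about $x$ of radii $t^{-o(1)}r$ and $r$, which proves the claim.

Taking $S=\Theta$ and $r=1$ gives $g_t(\Theta)\gtrsim1$. Taking $S=I_t$ and $r=u^{1/\nu}$, and applying Lemma 2(ii) to $E\cap\Theta$, gives the last assertion. Finally, $g_t\{|x-m_t|_t>\log t\}/g_t(\Theta)$ is summable. So eventually $|x_{t+1}-m_t|_t\le\log t$, and (15) gives $|x_{t+1}-x^*|\lesssim\omega_t$. □

### 5.2 Convergence and the Time to a Given Precision

Put $r_N=N^{-1/(2\nu)}$ and $v_N=N^{-d/(2\alpha)}$. Give time $t$ the weight $a_t(r_N)\le1$, and let $T_N$ be the least $T$ with $\sum_{t<T}a_t(r_N)\ge N$. Then $T_N$ is nondecreasing in $N$, and
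$$N\le T_N\lesssim Nr_N^{-d}=N^{1/(2b)}.\tag{16}$$
For fixed $\gamma\in(0,1/8)$, call $t$ *$N$-settled* if $N/\log N\le t<T_N$ and $f_t(R_t(N^{-1/2+2\gamma}))\ge1/2$. The next lemma shows that $T_N$ is essentially the time needed to reach precision $N^{-1/2}$.

**Lemma 8** The following hold a.s. on $\Omega_0$.

(i) For $\sqrt N\le t\le T_N$, every ball of radius $r_N$ contains $\lesssim N$ of $x_1,\dots,x_t$. Also $\min_\Theta\sigma_t\gtrsim N^{-1/2}$ and $Z_t\gtrsim v_N$.

(ii) For large $N$, the $N$-settled times have total weight at least $N/2$. At these times $Z_t\lesssim N^{2\gamma d/\alpha}v_N$.

(iii) $|e_t|+\Delta(\hat x_t^*)\lesssim t^{-b}$.

*Proof:* (i) At a time $\sqrt N\le\tau<T_N$, a ball of radius $2r_N$ is sampled with probability at most $Ca_\tau(r_N)/g_\tau(\Theta)\lesssim a_\tau(r_N)$. Apply the counting principle to a net of such balls, and then use (6).

For large $t$, the point $\hat x_t^*$ is interior. So $\hat h_t^*-\mu_t(x)\le C|x-\hat x_t^*|^\beta$ for each $\beta<\alpha$. Hence $w_t\ge\bar\Phi(1)$ on a ball of radius $c(\min_\Theta\sigma_t)^{1/\beta}$, which gives the bound on $Z_t$.

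(ii) The times before $N/\log N$ and the irregular times before $T_N$ have weight $o(N)$, by Lemma 3(i). Any other unsettled time before $T_N$ has $f_t(I_t)\ge1/4$, by Lemma 3(ii). At such a time, Lemma 7(iii) gives $g_t(I_t')\gtrsim a_t(u^{1/\nu})\ge a_t(r_N)$. By the counting principle and Lemma 2(i), these times have weight $\lesssim N^{2\kappa d/\nu+1-2\gamma}$. This is $o(N)$ for small $\kappa$.

At a settled time, $Z_t\le2|R_t(N^{-1/2+2\gamma})|$, and (9) bounds this volume.

(iii) By (ii), $R_t(N^{-1/2+2\gamma})$ is nonempty for $t\ge T_N$. Since $\gamma$ is arbitrary, (16) and Lemma 4 give the claim. □

### 5.3 Persistence of the Distant Mass

It remains to show that the upper bound in (16) is sharp. We first show that further sampling in the middle of a well-explored ball reveals almost nothing outside it. This is a quantitative relative of the screening effect in kriging (Stein 2002).

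**Lemma 9** Let $k=\nu+d/2$, $\rho\le1$ and $\tau\le t$. Suppose that $\sigma_\tau\le v$ on $B(y,\rho)$ and that $x_{\tau+1},\dots,x_t\in B(y,\rho/2)$. Then for $x\notin B(y,\rho)$,
$$\sigma_t^2(x)\ge\frac{\sigma_\tau^2(x)}{1+C\rho^{-3k}v^{1/(2k)}}.$$

*Proof:* Let $\varphi$ attain (5) at time $\tau$. Then $|\varphi|\le\sigma_\tau$ everywhere, and $\varphi$ is orthogonal in $\langle\cdot,\cdot\rangle_\tau$ to every function vanishing at $x$. Let $0\le\chi\le1$ be a rescaled smooth bump, equal to one on $B(y,\rho/2)$ and supported in $B(y,\rho)$. Put $\varphi_1=\chi\varphi$.

The function $\varphi-\varphi_1$ equals $\sigma_\tau(x)$ at $x$ and vanishes at the new points. Hence
$$\|\varphi-\varphi_1\|_t^2=\|\varphi-\varphi_1\|_\tau^2=1+\|\varphi_1\|_\tau^2,$$
and by (5) it suffices to bound the last term. Subtract $\langle\varphi,\chi\varphi_1\rangle_\tau=0$ from it. The sums over the design points cancel. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, this leaves
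$$\|\varphi_1\|_\tau^2=\langle\chi\varphi,\varphi_1\rangle_{\mathcal H}-\langle\varphi,\chi\varphi_1\rangle_{\mathcal H}=C\iint\big(\langle\xi\rangle^{2k}-\langle\xi'\rangle^{2k}\big)\hat\chi(\xi-\xi')\hat\varphi(\xi')\overline{\hat\varphi_1(\xi)}\,d\xi\,d\xi'.$$
The mean value theorem and Peetre's inequality give
$$\big|\langle\xi\rangle^{2k}-\langle\xi'\rangle^{2k}\big|\le C\langle\xi-\xi'\rangle^{2k}\langle\xi\rangle^{k-1/2}\langle\xi'\rangle^{k-1/2}.$$
By Young's inequality and Sobolev interpolation,
$$\|\varphi_1\|_\tau^2\le C\rho^{-2k}\|\varphi_1\|_{H^{k-1/2}}\le C\rho^{-2k}\|\varphi_1\|_{L^2}^{1/(2k)}\|\varphi_1\|_{H^k}^{1-1/(2k)}.$$
Finally, $\|\varphi_1\|_{L^2}\le Cv$ and $\|\varphi_1\|_{H^k}\le C\rho^{-k}$. □

The next lemma is the main step. If the GPS distribution is spread out at one late time, the fitted Gaussian is wide at the settled times of a much longer period.

**Lemma 10** There are $\theta_0,A>0$, depending only on $d$ and $\nu$, with the following property. Fix $0<\theta<\theta_0$ and $M\ge2$, and define settled times with $\gamma=\alpha\theta/(2dM)$. A.s. on $\Omega_0$, the following holds for every large power of two $n$. If $\omega_s\ge n^{-\theta}$ for some $s\in[n,2n)$, then $\lambda_t\ge n^{-A\theta}$ at every $N$-settled time $t$ with $n^2\le N\le n^M$.

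*Proof:* Let $n_0=\lceil n^b\rceil$. By Lemma 8(iii) and (9), there is a $\delta\in(0,b\beta_0/d)$, depending only on $d$ and $\nu$, such that
$$|e_t|\le n^{-\delta},\qquad|\hat x_t^*-x^*|\le n^{-\delta}\qquad\text{for all }t\ge n_0.\tag{17}$$
We take $\theta_0$ sufficiently small compared with $\delta$.

Let $N'$ be the largest power of two with $T_{N'}\le s$. By (16), $n^{2b}\lesssim N'\le2n$. So the $N'$-settled times lie in $[n_0,s)$. Since $s<T_{2N'}$, Lemma 8(i) gives $Z_s\gtrsim v_{N'}$. By Lemma 8(ii) and the choice of $\gamma$,
$$Z_t\lesssim n^\theta v_N\quad\text{at }N\text{-settled times, for }N'\le N\le n^M.\tag{18}$$

*Step 1: the distant mass was present before time $s$.* Let $S=\Theta\setminus B(\hat x_{n_0}^*,n^{-2\theta})$. On $S$ we have $\Delta\gtrsim n^{-4\theta}$, by (9) and (17). The process
$$\tilde W_t=\int_SP\{h(x)>\hat h_{n_0}^*\mid\mathscr F_t\}\,dx,\qquad t\ge n_0,$$
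is a bounded nonnegative martingale.

We compare its integrand with $w_t(x)$ for $n_0\le t\le s$. If $\sigma_t(x)<n^{-5\theta}$, then (7) and (17) show that $x$ is inactive and that both are negligible. Otherwise the two arguments of $\bar\Phi$ differ by at most $2n^{5\theta-\delta}$. So $\tilde W_t$ and $\int_Sw_t$ agree up to a factor of two and a negligible error.

Since $n^{-2\theta}\le\omega_s^2\le4n^{-4\theta}+Cf_s(S)$, we obtain $\tilde W_s\gtrsim n^{-2\theta}v_{N'}$. For any level $l$, the martingale exceeds $n^\theta l$ after first being at most $l$ with probability at most $n^{-\theta}$. Take a union over the $O(\log n)$ relevant dyadic levels, and apply the Borel-Cantelli lemma in $n$. This gives
$$\tilde W_\tau\gtrsim n^{-3\theta}v_{N'}\quad\text{for all }\tau\in[n_0,s].$$
By (18), $f_\tau(S)\gtrsim n^{-4\theta}$ at each $N'$-settled time $\tau$. Lemma 7(ii) with $v=n^{-5\theta}$ then gives
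$$\lambda_\tau\ge\rho^2,\qquad\text{where }\rho=n^{-(3A_0+3)\theta}.$$

*Step 2: the ball $B(x^*,\rho)$ is well explored at time $s$.* Let $\tau$ be $N'$-settled. By (15), some $x$ with $\Delta(x)\le(N')^{-1/4}$ has $|x-m_\tau|_\tau^2=o(\log n)$. By (9), $x\in B(x^*,\rho)$. Since $\lambda_\tau\ge\rho^2$ and $\det\Sigma_\tau\lesssim1$, it follows that $g_\tau\gtrsim1$ on $B(x^*,2\rho)\subset\Theta$.

There are at least $N'/2\gtrsim n^{2b}$ such times. Apply the counting principle to a grid of cubes of side $n^{-b/d}$. Each cube meeting $B(x^*,\rho)$ receives $\gtrsim n^b$ points by time $s$. So (6) gives
$$\sigma_t\le n^{-\delta}\quad\text{on }B(x^*,\rho),\text{ for all }t\ge s.\tag{19}$$

*Step 3: the distant mass cannot be removed after time $s$.* Fix $N\in[n^2,n^M]$, and consider times $t\in[s,T_N]$. Put $W_t=\int_{\Theta\setminus B(x^*,\rho)}w_t$, and call $t$ *wide* if $W_t\ge\rho^4Z_t$. By (8), (9), (17) and (19), the active points inside $B(x^*,\rho)$ lie within $\rho^2$ of $x^*$, and those outside it have $\sigma_t\ge\rho^3$.

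At a time that is not wide, we therefore have $\omega_t\le C\rho^2$. Lemma 7(iii) then gives $x_{t+1}\in B(x^*,\rho/2)$. Since $\omega_s\ge n^{-\theta}$, the time $s$ is wide.

Given $t$, let $\tau$ be the last wide time in $[s,t]$. By Lemma 8(i), $W_\tau\gtrsim\rho^4v_N$. We claim that $W_t\gtrsim W_\tau$, and may assume $\tau<t$.

Since $W_\tau$ is at least a fixed negative power of $n$, half of it comes from points $x$ with $z_\tau(x)\le C\sqrt{\log n}$. These points are active, so $\sigma_\tau(x)\ge\rho^3$. The observation at $x_{\tau+1}$ divides $\sigma_\tau^2(x)$ by at most $1+\sigma_\tau^2(x_{\tau+1})$, which is $1+o(1)$ by Lemma 7(i). The points $x_{\tau+2},\dots,x_t$ lie in $B(x^*,\rho/2)$. So Lemma 9 and (19) give
$$\sigma_t(x)=(1-o(1))\sigma_\tau(x).$$
By (7), $|\mu_t(x)-\mu_\tau(x)|=o(\sigma_\tau(x)\sqrt{\log n})$. By (17), $|\hat h_t^*-\hat h_\tau^*|=o(\sigma_\tau(x))$. Hence $z_t(x)\le z_\tau(x)+o(\sqrt{\log n})$, and so $w_t(x)\gtrsim w_\tau(x)$. This proves the claim.

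Every $N$-settled time $t$ lies in $[s,T_N]$. By the claim and (18), $W_t/Z_t\gtrsim\rho^4n^{-\theta}$ at such a time. Lemma 7(ii) with $v=\rho^3$ gives $\lambda_t\gtrsim\rho^{3A_0+4}n^{-\theta}$, which proves the lemma. □

*Proof of Theorem 2:* Part (i) is Lemma 8(iii). For the other parts, we work on $\Omega_0$ and first show that
$$T_N\gtrsim N^{1/(2b)}.\tag{20}$$
Fix $\theta<\theta_0$ and an integer $j\ge A+3$, and let $M=2j/b$. Call a power of two $n$ *marked* if $\omega_s\ge n^{-\theta}$ for some $s\in[n,2n)$. The sampled points are dense and $|x_{t+1}-x^*|\lesssim\omega_t$, so infinitely many $n$ are marked.

Let $n$ be large and marked, and let $t$ be $n^j$-settled. By Lemma 10 and (15), $\omega_t\gtrsim n^{-A\theta/2}$. The power of two $n'$ with $t\in[n',2n')$ satisfies $n^{j-1}\le n'\le n^{j/b}$, by (16). So $n'$ is marked, $n'>n$, and $(n')^2\le n^M$. By induction, the intervals $[n^2,n^M]$ with $n$ large and marked cover all large $N$.

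For $N$ in such an interval, each $N$-settled time has weight at most $r_N^d\lambda_t^{-d/2}\le r_N^dN^{Ad\theta}$. Lemma 8(ii) gives $N/2\le T_Nr_N^dN^{Ad\theta}$. Since $\theta$ is arbitrary, (20) follows.

Now let $n$ be any large time, and let $N$ be the least power of two with $T_N\ge n$. By (16) and (20), $N=n^{2b+o(1)}$. Lemma 8(i) gives $\min_\Theta\sigma_n\gtrsim n^{-b}$, and Lemma 5 proves (ii).

For (iii), let $\psi$ be smooth and supported in the unit ball, with $\partial_1\psi(0)=1$. By Lemma 8(i), $\|\psi((\cdot-\tilde x_n)/r_N)\|_n^2\lesssim N$. By the analogue of (5), the posterior standard deviation of $\partial_1h(\tilde x_n)$ is $\gtrsim r_N^{-1}N^{-1/2}=r_N^{\nu-1}$. This derivative is conditionally normal. So for each $\varepsilon'>0$, outside an event of vanishing probability,
$$n^{-\varepsilon'}r_N^{\nu-1}\le|\nabla h(\tilde x_n)|\le C|\tilde x_n-x^*|^{\beta-1},\qquad1<\beta<\alpha,$$
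where we used $\nabla h(x^*)=0$. Here $r_N=n^{-1/(2\nu+d)+o(1)}$. Apply (9), with $\varepsilon'$ small and $\beta$ close to $\alpha$. Since $\alpha(\nu-1)/(\alpha-1)=\max(\nu,2\nu-2)$, this proves (iii). □

## 6 CONCLUSIONS

We have found the convergence exponent of projected GPS for the optimal value, under Matérn priors with Gaussian noise and near-optimal KL projections. Two isotropic components give the optimal exponent $1/2$. When the maximizer is interior, one Gaussian gives only the exponent of uniform sampling. This supports the use of mixtures in GMRS, and shows that they matter even for objectives with a single peak.

The results are asymptotic, and the $n^{o(1)}$ factors may depend strongly on the dimension. It remains open whether Monte Carlo EM meets condition (3), and whether the same dichotomy holds for the fast metamodel of Sun et al. (2014).
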